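# Every Memoryless Refactorization Makes Sketch-Aggregated Federated LoRA with Unequal Ranks Dynamically Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketch-aggregated federated LoRA (SeFoRA; Xia et al., 2026), the federator learns only the product of the adapters and must factorize it again in every round. We ask which factorization rules make training converge. With equal client ranks, every rule gives a descent flow. With unequal ranks, no rule that depends only on the current product does. For every such rule that is smooth on some open set, the small-step dynamics can reproduce any smooth inward-pointing vector field on a ball, exactly and on an attracting invariant manifold. This happens with one strongly convex loss shared by all clients. For SeFoRA's own SVD rule, we give a least-squares loss with condition number arbitrarily close to one on which a singular vector rotates forever. The example starts from the standard initialization and covers all small nonsummable step sizes. Finally, one round of memory restores a Lyapunov function at no communication cost.

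## 1 Introduction

Low-rank adaptation (LoRA) [1] fine-tunes a layer through an update $W=BA$ with thin factors $B$ and $A$. In federated training, clients with different resources use different ranks. Their factors then have incompatible shapes, and averaging padded factors does not average the products.

SeFoRA [2] addresses both problems with linear sketches. Each client uploads a sketch of the change in its product. The federator adds the sketches, reconstructs a new product, factorizes it, and sends each client as many leading columns of $B$ and rows of $A$ as that client can train. This design leaves two challenges.

**Challenge 1: The factors must be chosen.** A sketch cannot distinguish $(B,A)$ from $(Bg,g^{-1}A)$. Yet these two pairs give a low-rank client different models. SeFoRA resolves the ambiguity by a singular value decomposition (SVD), but many other choices are available.

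**Challenge 2: An error floor does not describe the dynamics.** The guarantee in [2] contains residual terms for sketching, truncation, and data heterogeneity. It does not say whether training settles at a biased point or fails to settle.

**Closely related work.** We discuss the nearest results here and the origins of our techniques in Appendix A.

FedHL [3] uses the same incremental aggregation as SeFoRA, without sketches. Wu et al. [4] analyze rank collapse when truncated models, rather than increments, are averaged. Qiao et al. [5] observe empirically that the prefixes sent to low-rank clients are unstable across rounds. Wang et al. [6] let each client keep the omitted part of the adapter as a frozen branch. They prove a stationarity bound whose heterogeneity term vanishes if either the losses or the ranks are equal.

Charles and Rush [7] show that federated averaging can have a non-conservative server field, and they exhibit periodic trajectories. Their example uses different client losses and many local steps. The mechanism studied here needs neither, and it persists as the step size tends to zero. We know of no earlier obstruction that applies to all memoryless factorization rules.

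**Our contributions.**

1. For every memoryless rule and every profile of unequal ranks, a shared strongly convex loss can produce any prescribed dynamics (Theorem 1). The randomized algorithm follows these dynamics up to summable errors (Corollary 1). Frozen branches do not prevent this when the client losses may differ (Corollary 2).
2. For the SVD rule, an explicit least-squares problem prevents convergence from the standard initialization (Theorem 2). Any condition number above one suffices, whereas condition number one gives descent.
3. Aligning the new factors with the previous ones restores descent of a nested loss, for arbitrary ranks and data (Theorem 3).

## 2 Setup and Problem Formulation

Norms and inner products are Euclidean or Frobenius unless marked otherwise. Operations on tuples of layers act layerwise. We write $P_j=\operatorname{diag}(I_j,0)\in\mathbb R^{r\times r}$, and "smooth" means $C^\infty$. A loss has *condition number at most $\kappa$* if $\lambda I\preceq\nabla^2\mathcal L\preceq\kappa\lambda I$ everywhere, for some $\lambda>0$.

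**Sketch-aggregated training.** There are $L$ layers of size $d\times s$. Client $i\in[N]$ has a smooth loss $\mathcal L_i$, a rank $r_i\ge1$, and a weight $p_i>0$, with $\sum_i p_i=1$. Let $r=\max_i r_i\le\min(d,s)$.

In round $t$, the federator holds $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times s}$ for each layer, with product $W=W^{(t)}$. Client $i$ receives the first $r_i$ columns of $B$ and rows of $A$. It takes $E$ full-gradient steps of size $\eta_t$ on these factors, which changes their product by $\Delta_i$. The federator obtains

$$
W^{(t+1)}=Q(\Psi Q)^\dagger\Psi V,\qquad V=W^{(t)}+\sum_i p_i\Delta_i. \tag{1}
$$

Here $\Omega\in\mathbb R^{s\times r}$ and $\Psi\in\mathbb R^{k\times d}$ are fresh independent standard Gaussian matrices, $k>r+1$, and $Q$ is the orthonormal factor in the reduced QR factorization of $V\Omega$.

**Refactorization rules.** Let $\mathcal M$ be the manifold of $d\times s$ matrices of rank $r$. A *memoryless rule* is a map $W\mapsto(B(W),A(W))$ on $\mathcal M$ with $B(W)A(W)=W$. Under such a rule, a client of rank $j$ receives the model $[W]_j=BP_jA$.

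SeFoRA uses the *SVD rule*, which maps $U_1\Sigma U_2^\top$ to $(U_1\Sigma^{1/2},\Sigma^{1/2}U_2^\top)$. Its standard initialization has $B=0$ and Gaussian $A$.

**The training flow.** For factors of full rank, define

$$
\mathcal K_j(G)=BP_jB^\top G+GA^\top P_jA,\qquad \mathcal K=\mathcal K_r.
$$

Then $\mathcal K_j=\pi_j\pi_j^*$, where $\pi_j(X,Y)=XP_jA+BP_jY$. Hence $\mathcal K_j$ is positive semidefinite, with range inside the tangent space $\mathcal T_W=\{XA+BY\}$ of $\mathcal M$. The operator $\mathcal K$ is positive definite on $\mathcal T_W$, and $\mathcal K^{-1}$ denotes its inverse there.

Lemma 1 below shows that (1) discretizes

$$
\dot W=F:=-\sum_i p_i\,\mathcal K_{r_i}\nabla\mathcal L_i(BP_{r_i}A). \tag{2}
$$

In two cases, (2) is a descent flow.

- If all ranks are equal, then $F=-\mathcal K\nabla\big(\sum_i p_i\mathcal L_i\big)(W)$ under every rule.
- Suppose the SVD rule is used and all clients hold $\mathcal L=\frac12\|W-M\|^2$. Since $B^\top B$ and $AA^\top$ are diagonal, $\mathcal K_j(W-[W]_j)=0$. Thus $F=-\big(\sum_i p_i\mathcal K_{r_i}\big)\nabla\mathcal L(W)$.

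In both cases the loss strictly decreases wherever $F\ne0$, which excludes cycles.

> ***Research question:*** *When ranks differ, is there a way to factorize the aggregated product that guarantees convergence, at least if all clients hold the same strongly convex loss?*

## 3 Our Constructions and Contributions

### 3.1 Two derivatives of the truncation

Consider one layer. Let $(\dot B,\dot A)$ be a factor velocity, let $\delta=\dot BA+B\dot A$, and put $G=\mathcal K^{-1}\delta$. The kernel of $\pi_r$ consists of the pairs $(B\omega,-\omega A)$. Hence there is a unique $\omega\in\mathbb R^{r\times r}$ with

$$
(\dot B,\dot A)=(GA^\top+B\omega,\;B^\top G-\omega A). \tag{3}
$$

It solves

$$
\mathcal S\omega:=B^\top B\,\omega+\omega AA^\top=B^\top\dot B-\dot AA^\top, \tag{4}
$$

where $\mathcal S$ is positive definite. By (3), the model of a rank-$m$ client changes at the rate

$$
\mathcal K_m\mathcal K^{-1}\delta+B(\omega P_m-P_m\omega)A. \tag{5}
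$$

For a memoryless rule, (5) equals $D\delta$, where $D$ is the derivative of $W\mapsto[W]_m$. We write $\bar D=\mathcal K_m\mathcal K^{-1}$ for the first term.

The client's model responds to the global model through $D$. Its gradient enters $\mathcal K^{-1}F$ through the adjoint of $\bar D$. We show that no memoryless rule makes $D=\bar D$ on an open set, and that any discrepancy can be used to drive arbitrary motion.

### 3.2 A least-squares instance

Take three $2\times2$ layers, indexed cyclically, and define

$$
\beta(W)=\tfrac12(W_{11}-W_{22})+\tfrac{\mathrm i}2(W_{12}+W_{21}).
$$

For $0<\varepsilon\le\mu\le1/6$ and $\mu_l=l\mu$, let

$$
\mathcal L(W)=\sum_{l=1}^3\Big[\tfrac12\|W_l-I\|^2+\tfrac{\mu_l}{2}(\operatorname{tr}W_l-2)^2+2\varepsilon\operatorname{Im}\big(\overline{\beta(W_l)}\,\beta(W_{l+1})\big)\Big]. \tag{6}
$$

This is a quadratic form in $W-(I,I,I)$ whose Hessian has eigenvalues in $[1-2\mu,1+6\mu]$. It is therefore the least-squares loss of a linear model that fits its data exactly.

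### 3.3 A rule with one round of memory

Suppose the current factors are *balanced*, meaning $B^\top B=AA^\top$. The *aligned rule* first computes the SVD-rule factors $(\tilde B,\tilde A)$ of $W^{(t+1)}$. It then returns

$$
(B^+,A^+)=(\tilde BR,\;R^\top\tilde A), \tag{7}
$$

where $R$ is an orthogonal polar factor of $\tilde B^\top B+\tilde AA^\top$. This $R$ minimizes the distance to $(B,A)$ among orthogonal matrices, and the new factors are again balanced. The extra cost is $O((d+s)r^2)$ per layer.

This Procrustes step is not new. FLoRG [8] uses it at the server for Gram matrices, and FedRot-LoRA [9] uses it at the clients. What we add is its descent property under unequal ranks.

## 4 Theoretical Analysis and Insights

**Assumption 1 (Unequal low ranks).** The ranks $r_i$ are not all equal, and $r<d$.

**Assumption 2 (Memoryless rule).** Each layer uses a fixed memoryless rule that is smooth on some nonempty open set $\mathcal U\subset\mathcal M$.

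Every semialgebraic rule satisfies Assumption 2. Examples are QR factorization and SVD with any fixed split of the singular values between the factors. Sign choices for pairs of singular vectors do not affect the products $W^{(t)}$.

**Assumption 3 (Decreasing steps).** $\eta_t=\eta(1+t)^{-a}$, with $0<\eta\le1$ and $1/2<a\le1$.

The first lemma relates the algorithm to (2). Let $F_t$ be the value of $F$ in round $t$, and let $\mathbb E_t$ condition on the past.

**Lemma 1 (One round).** *Fix $0<\alpha<1$ and a compact set of full-rank factors. If the factors lie in this set and $\eta_t\le1$, then*

$$
W^{(t+1)}=W^{(t)}+\eta_tEF_t+e_t,\qquad \mathbb E_t\|e_t\|^\alpha\le C\eta_t^{2\alpha}.
$$

*Let $S$ be the sum of $b_t:=\eta_t^2+\|e_t\|$ over the rounds before the factors first leave the set. Under Assumption 3, $S$ is finite almost surely and $\Pr(S>\eta)\le C\sqrt\eta$.*

Our main result answers the research question negatively for memoryless rules.

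**Theorem 1 (Universality).** *Under Assumptions 1 and 2, there are $\kappa<\infty$ and a smooth embedded curve $\gamma:[-2,2]\to\mathcal U$ with the following property.*

*Let $L\ge1$, let $\mathbb B$ be the closed unit ball of $\mathbb R^L$, and set $\Gamma(x)=(\gamma(x_1),\dots,\gamma(x_L))$. Let $X$ be any smooth vector field on $\mathbb R^L$ with $\langle X(x),x\rangle<0$ on $\partial\mathbb B$. Then there are $c>0$ and a smooth loss $\mathcal L$ of condition number at most $\kappa$ such that, when every client holds $\mathcal L$:*

1. *$\Gamma$ maps each solution of $\dot x=cX(x)$ in $\mathbb B$ to a solution of (2);*
2. *$\Gamma(\mathbb B)$ attracts a neighborhood in $\mathcal M^L$ at an exponential rate.*

The proof is in Appendix B.1. The condition number depends on neither $L$ nor $X$. Two layers suffice for a stable limit cycle. Three suffice for the Lorenz attractor [10], since the Lorenz field points inward on a large sphere. The weights $p_i$ are arbitrary, so no fixed reweighting of the clients removes the phenomenon.

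The same behavior occurs in the algorithm itself, with sketching errors and any number of local steps.

**Corollary 1 (The randomized algorithm).** *Take the loss of Theorem 1, fix $E$, and let Assumption 3 hold. Start from the rule's factorization of a point of $\mathcal M^L$ within distance $\rho$ of $\Gamma(\mathbb B)$. If $\rho$ and $\eta$ are small, then with probability at least $1-C\sqrt\eta$ there are points $x_t$ such that*

$$
\|W^{(t)}-\Gamma(x_t)\|\to0,\qquad
\sum_{t\ge0}\|x_{t+1}-x_t-cE\eta_tX(x_t)\|\le C(\rho+\eta).
$$

*In particular, for $L=2$ there are a shared strongly convex loss and an open set of starting points for which, with this probability, the limit points of $W^{(t)}$ form a simple closed curve.*

The proof is in Appendix B.2. Training thus carries out Euler's method for an arbitrary differential equation, with a small total defect.

If clients keep the omitted components as a frozen branch, as in [6], they all evaluate their gradients at $W$. Without the error-feedback buffers of [6], the flow becomes

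$$
\dot W=-\sum_i p_i\mathcal K_{r_i}\nabla\mathcal L_i(W). \tag{8}
$$

This is a descent flow when the losses are identical, but not in general.

**Corollary 2 (Frozen branches).** *Theorem 1 also holds for (8), provided that clients of different ranks may hold different losses, each of condition number at most $\kappa$.*

The proof is in Appendix B.3.

Theorem 1 is local, and its losses are not quadratic. For the SVD rule, nonconvergence needs neither concession.

**Theorem 2 (SeFoRA on least squares).** *For every $p\in(0,1)$ and $\kappa>1$, there are $\mu,\varepsilon,\bar\eta>0$ such that (6) has condition number at most $\kappa$ and the following holds.*

*Let two clients, with ranks $1,2$ and weights $p,1-p$, both hold (6). Run SeFoRA with $E=1$ from $B_l^{(0)}=0$ and any invertible $A_l^{(0)}$. Suppose that*

$$
0<\eta_t\le\bar\eta,\qquad \sum_t\eta_t=\infty,\qquad \eta_0\max_l\|A_l^{(0)}\|^2\le3.
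$$

*Then, almost surely, the iterates are bounded and do not converge. More precisely, let $\theta_l^{(t)}/2$ be the angle of the leading singular direction of $W_l^{(t)}$, lifted to $\mathbb R$ with smallest increments. The gaps between the singular values are eventually bounded away from zero, and*

$$
\liminf_{T\to\infty}\frac{\|\theta^{(T)}\|}{\sum_{t<T}\eta_t}>0.
$$

The proof is in Appendix B.4. In some layer, the rank-one client's model makes infinitely many full turns. The instance has no data heterogeneity, gradient noise, or local drift. Its sketches are exact, so the same iterates arise from the aggregation rule of FedHL with fixed weights.

The requirement $\kappa>1$ is sharp for the loss of descent, by the second case in Section 2. Theorem 2 does not contradict [2], whose truncation term is positive here.

Memory changes the answer. Define the nested loss

$$
\Phi(B,A)=\sum_i p_i\mathcal L_i(BP_{r_i}A).
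$$

**Theorem 3 (Alignment restores descent).** *Let the smooth losses and the ranks be arbitrary. Use rule (7) from balanced factors, under Assumption 3. Consider the event that the $r$ leading singular values of every layer remain in a compact subset of $(0,\infty)$. Almost surely on this event,*

$$
\Phi_{t+1}=\Phi_t-\eta_tE\langle F_t,\mathcal K^{-1}F_t\rangle+O(b_t),\qquad \sum_t b_t<\infty. \tag{9}
$$

*Consequently, $\Phi_t$ converges, $\sum_t\eta_t\|F_t\|^2<\infty$, and $F_t\to0$.*

The proof is in Appendix B.5. Equation (9) has no truncation or heterogeneity term. By contrast, the cycling runs of Corollary 1 satisfy the same singular-value condition, yet their $\|F_t\|$ stays bounded away from zero.

## 5 Conclusion

Aggregating products forces the federator to choose factors. With unequal ranks, every memoryless choice admits arbitrary dynamics on a shared strongly convex loss. The SVD choice already fails on nearly isotropic least squares. Remembering the previous factors restores a Lyapunov function.

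These are worst-case results for gradient steps. The constructed motions may be slow, and we have not measured how often they occur in practice or with Adam. Theorem 1 does not cover randomized rules. Theorem 3 assumes nondegenerate singular values, and it does not assert that the limit points minimize the global loss.

## Appendix A. Related Work

**Arbitrary dynamics.** Theorem 1 is modeled on Smale's theorem that competitive systems can carry arbitrary dynamics on an attracting manifold [11]. Andrade et al. [12] prove an approximate analogue for learning in matrix games. In our setting, all participants minimize the same convex function.

**Geometry of factorizations.** Equation (3) is the usual horizontal and vertical splitting for low-rank factorizations; see [13]. Lemma 2 below is a curvature computation for this splitting. The nested loss $\Phi$ is an ordered-dropout objective of the kind used in [14].

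**Nonreciprocal coupling.** Rotation caused by nonreciprocal interactions is well known in physics [15]. The determinant in (14) is the expression in Kolmogorov's cycle criterion for reversibility. The function $\mathcal V$ in Appendix B.4 is Volterra's Lyapunov function. The regularized maximum in Lemma 4 is a standard gluing device.

## Appendix B. Proofs

Constants may depend on the fixed problem data and on the exponent $a$, but not on $t$, $\eta$, or $\rho$. For each rank $j$ that occurs, let $w_j=\sum_{i:r_i=j}p_i$. Under Assumption 1, fix an occurring rank $m<r$ and define $D,\bar D$ as in Section 3.1. We first prove the lemmas.

**Proof of Lemma 1.** Taylor expansion of the local steps gives $V=W+\eta_tEF_t+O(\eta_t^2)$. In each layer, $F_t=XA+BY$ with $X,Y$ bounded. Thus $V$ is within $O(\eta_t^2)$ of $(B+\eta_tEX)(A+\eta_tEY)$. Its distance $\tau$ from the matrices of rank at most $r$ is therefore $O(\eta_t^2)$. For the SVD rule, this observation also appears in [6, Theorem 3.1].

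Express $\Omega$ in the right singular basis of $V$. Let $\Omega_1$ be its first $r$ rows and $\Omega_2$ the remaining rows. By [16, Theorem 9.1] and the proof of [17, Theorem 4.3], respectively,

$$
\|(I-QQ^\top)V\|^2\le\tau^2\big(1+\|\Omega_2\|_2^2\|\Omega_1^{-1}\|_2^2\big),
$$

$$
\mathbb E_\Psi\|W^{(t+1)}-V\|^2=\Big(1+\frac r{k-r-1}\Big)\|(I-QQ^\top)V\|^2.
$$

The matrices $\Omega_1,\Omega_2$ are independent and Gaussian. Each row of $\Omega_1^{-1}$ has norm distributed as $1/|g|$ with $g$ standard normal, and $\mathbb E|g|^{-\alpha}<\infty$. Jensen's inequality and subadditivity of $u\mapsto u^\alpha$ now give the bound on $e_t$.

Under Assumption 3, choose $\alpha\in(1/(2a),1)$. Subadditivity gives $\mathbb ES^\alpha\le C\sum_t\eta_t^{2\alpha}\le C'\eta^{2\alpha}$. Since $\alpha>1/2$, Markov's inequality completes the proof. ∎

**Lemma 2 (The two derivatives differ).** *Under Assumptions 1 and 2, there are $W_*\in\mathcal U$ and $\delta\in\mathcal T_{W_*}$ such that $D\delta$ and $\bar D\delta$ are linearly independent.*

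*Proof.* Suppose first that $D=\bar D$ throughout $\mathcal U$. By (5), every $\omega$ produced by differentiating the rule then commutes with $P_m$.

Let $(B_0,A_0)$ be the factors at a point of $\mathcal U$. Since $d>r$, there is a unit vector $n$ with $B_0^\top n=0$. For small $\tau\in\mathbb R^r$, the rule factorizes $(B_0+n\tau^\top)A_0$ as

$$
B=(B_0+n\tau^\top)g(\tau),\qquad A=g(\tau)^{-1}A_0,
$$

where $g$ is smooth and $g(0)=I$. With $\mathbf e_j$ the standard basis vectors,

$$
\partial_jB=n\mathbf e_j^\top g+Bg^{-1}\partial_jg,\qquad
\partial_jA=-g^{-1}(\partial_jg)A,\qquad B^\top n=g^\top\tau.
$$

By (4), the matrix $\omega$ for the direction $\partial_j$ is

$$
\omega_j=g^{-1}\partial_jg+\mathcal S^{-1}(g^\top\tau\mathbf e_j^\top g).
$$

At $\tau=0$, this gives $\omega_j=\partial_jg$ and $\partial_i\omega_j=\partial_i\partial_jg-\omega_i\omega_j+\mathcal S^{-1}(\mathbf e_i\mathbf e_j^\top)$. Therefore

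$$
\Xi:=\partial_1\omega_r-\partial_r\omega_1+\omega_1\omega_r-\omega_r\omega_1
=\mathcal S^{-1}(\mathbf e_1\mathbf e_r^\top-\mathbf e_r\mathbf e_1^\top)\ne0.
$$

By its definition, $\Xi$ commutes with $P_m$, so $\Xi_{1r}=\Xi_{r1}=0$. Hence $\langle\Xi,\mathcal S\Xi\rangle=0$, contradicting $\mathcal S\succ0$.

Thus $D\ne\bar D$ at some $W_*$. At this point, put $\varphi(Z)=\operatorname{tr}(B^\dagger ZA^\dagger)$. By (5), $\varphi\circ(D-\bar D)=0$. The range of $\bar D$ is that of $\mathcal K_m$. It contains $BP_mA$, where $\varphi=m$, so $\varphi\circ\bar D\neq0$.

Choose $\delta$ outside the two proper subspaces $\ker(D-\bar D)$ and $\ker(\varphi\circ\bar D)$. Then $(D-\bar D)\delta$ is a nonzero element of $\ker\varphi$, while $\bar D\delta\notin\ker\varphi$. Independence follows. ∎

Fix these $W_*$ and $\delta$, and a smooth curve $\gamma$ in $\mathcal U$ with $\gamma(0)=W_*$ and $\gamma'(0)=\delta$. Put $\gamma_j(x)=[\gamma(x)]_j$ and $Z_j=\gamma_j(0)$. The points $Z_j$ are distinct because their ranks differ. For a function $f$ defined near these points, write

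$$
F_f(W)=-\sum_jw_j\mathcal K_j\nabla f([W]_j).
$$

This is the one-layer field (2), and it is linear in $f$.

**Lemma 3 (Motion without a change in loss).** *Let $v(x)\in\mathcal T_{\gamma(x)}$ be smooth. There is a smooth function $\psi_v$ near the points $Z_j$ such that, for small $x$ and all $j$,*

$$
\psi_v(\gamma_j(x))=0,\qquad F_{\psi_v}(\gamma(x))=v(x).
$$

*If $v(x)=O(x^2)$, then $\psi_v(Z)=O(\|Z-Z_j\|^3)$ near each $Z_j$.*

*Proof.* For small $x$, the vectors $D\gamma'$ and $\bar D\gamma'$ remain independent. Choose a smooth $h(x)$ with $\langle h,D\gamma'\rangle=0$ and $\langle h,\bar D\gamma'\rangle=1$. Set

$$
\lambda=\langle\mathcal K^{-1}v,\gamma'\rangle,\qquad
G_m=-\frac{\lambda h}{w_m},\qquad
G_r=-\frac{\mathcal K^{-1}(v-\lambda\mathcal K_mh)}{w_r}.
$$

Then $-w_m\mathcal K_mG_m-w_r\mathcal KG_r=v$. We also have $\langle G_m,\gamma_m'\rangle=0$, and

$$
-w_r\langle G_r,\gamma_r'\rangle=\lambda-\lambda\langle h,\bar D\gamma'\rangle=0.
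$$

For $j\in\{m,r\}$, we have $\gamma_j'(0)\ne0$. Hence there is a smooth function $\xi$ near $Z_j$ with $\xi(\gamma_j(x))=x$. Near this point, define

$$
\psi_v(Z)=\big\langle G_j(\xi(Z)),\,Z-\gamma_j(\xi(Z))\big\rangle.
$$

It vanishes on $\gamma_j$, and its gradient there is $G_j-\langle G_j,\gamma_j'\rangle\nabla\xi=G_j$. Near the remaining points $Z_j$, set $\psi_v=\xi=0$. Finally, $v=O(x^2)$ implies $G_j=O(x^2)$, which gives the cubic bound. ∎

**Lemma 4 (Convex gluing).** *Let finitely many smooth functions $f_j$ be defined near distinct points $Z_j$, with $\nabla^2f_j(Z_j)\succ0$. Suppose their affine tangent functions satisfy $\ell_j(Z_i)<\ell_i(Z_i)$ for $i\ne j$. Then some smooth function on the whole space has finite condition number and agrees with each $f_j$ near $Z_j$.*

*Proof.* Fix $C>\max_j\|\nabla^2f_j(Z_j)\|_2$, and let

$$
q_j(Z)=\ell_j(Z)+C\varrho\Big(\sqrt{\varrho^2/16+\|Z-Z_j\|^2}-\varrho/2\Big)+\varrho\|Z-Z_j\|^2.
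$$

For small $\varrho$, the balls of radius $\varrho$ around the $Z_j$ are disjoint, and $f_j$ is strongly convex on its ball. Moreover, $q_j<f_j$ at the center, $q_j>f_j$ on the boundary, and $q_j(Z_i)<f_i(Z_i)$ for $i\ne j$.

A *regularized maximum* is the convolution of the maximum function with a product of narrow even bump densities. It is smooth and convex, and its gradient is a probability vector. Its Hessian is bounded and annihilates $(1,\dots,1)$. It equals the maximum whenever one argument leads by more than the bump width.

Let $\tilde f_j$ be the regularized maximum of $f_j$ and $q_j$ inside the ball, and $q_j$ outside. Let $f$ be the regularized maximum of the $\tilde f_j$. For narrow bumps, these functions are smooth and $f=f_j$ near $Z_j$.

At both stages, the new Hessian is a convex combination of the input Hessians plus a positive semidefinite term. That term is bounded because it depends only on differences of the input gradients, which are bounded. ∎

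### B.1 Proof of Theorem 1

**Step 1: An equilibrium with one neutral direction.** We work in one layer, with the factors of $W_*$. Put

$$
\nu_j=(B^\dagger)^\top(I-P_j)(A^\dagger)^\top.
$$

Direct multiplication gives $\mathcal K_j\nu_j=0$ and $\langle\nu_j,Z_i\rangle=\max(i-j,0)$. Near $Z_j$, define

$$
f_0(Z)=-\tfrac j2-\langle\nu_j,Z-Z_j\rangle+\tfrac12\langle Z-Z_j,H_j(Z-Z_j)\rangle,
$$

where $H_j=I$ for $j\notin\{m,r\}$, and $H_m,H_r\succ0$ are chosen below. The tangent functions satisfy

$$
\ell_i(Z_i)-\ell_j(Z_i)=|i-j|/2. \tag{10}
$$

Since $\mathcal K_j\nu_j=0$, the point $W_*$ is an equilibrium of $F_{f_0}$. The Jacobian there is an operator on $\mathcal T=\mathcal T_{W_*}$ of the form

$$
J=J_0-w_m\mathcal K_mH_mD-w_r\mathcal KH_r,
$$

where $J_0$ does not depend on $H_m$ or $H_r$. Let $y=\mathcal K^{-1}(J_0-w_m\mathcal K_mH_mD)\delta$. Then

$$
\langle y,\delta\rangle=\langle J_0\delta,\mathcal K^{-1}\delta\rangle-w_m\langle H_mD\delta,\bar D\delta\rangle.
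$$

The vectors $D\delta$ and $\bar D\delta$ are independent, so they form an obtuse angle in some inner product. Let $H_m$ be a large multiple of the operator defining that inner product. Then $\langle y,\delta\rangle>0$.

Let $\Pi$ be the orthogonal projector onto $\delta^\perp$, and set

$$
w_rH_r=\frac{y\otimes y}{\langle y,\delta\rangle}+\Lambda\Pi,\qquad\Lambda>0.
$$

This operator is positive definite and maps $\delta$ to $y$. Hence $J\delta=0$.

As $\Lambda\to\infty$, $J/\Lambda$ tends to $-\mathcal K\Pi|_{\mathcal T}$. The limit is similar to $-\mathcal K^{1/2}\Pi\mathcal K^{1/2}|_{\mathcal T}$, which has one zero eigenvalue and all others negative. Fix $\Lambda$ so large that the zero eigenvalue of $J$ is simple and all its other eigenvalues have negative real part.

**Step 2: A curve of equilibria.** Since $J\delta=0$, the field $v=-F_{f_0}\circ\gamma$ is $O(x^2)$. By Lemma 3, adding $\psi_v$ to $f_0$ makes the field vanish along $\gamma$. It changes no value, gradient, or Hessian at the points $Z_j$, so it preserves $J$ and (10). Lemma 4 extends $f_0+\psi_v$ to a global loss $f$ of finite condition number.

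Choose coordinates $(x,z)$ on $\mathcal M$ near $W_*$ in which $\gamma(x)=(x,0)$. The $z$-component of $F_f$ is $J_\perp(x)z+O(\|z\|^2)$, and the eigenvalues of $J_\perp(0)$ are the nonzero eigenvalues of $J$. By Lyapunov's theorem, after a linear change of $z$ there is $\lambda_0>0$ such that

$$
\langle z,\dot z\rangle\le-2\lambda_0\|z\|^2\quad\text{near }W_*.
$$

Let $\psi=\psi_{\gamma'}$, and let $\xi$ be the function from the proof of Lemma 3. Extend both to compactly supported smooth functions, without changing them near the points $Z_j$. Restrict $\gamma$ to a short arc and rescale $x$, $\xi$, and $\psi$ so that all the preceding properties hold for $|x|\le2$. None of these choices depends on $L$ or $X$.

**Step 3: Coupling the layers.** Define

$$
\mathcal L(W_1,\dots,W_L)=\sum_lf(W_l)+c\sum_lX_l\big(\xi(W_1),\dots,\xi(W_L)\big)\,\psi(W_l).
$$

The second sum has bounded Hessian. For small $c$, the condition number of $\mathcal L$ is therefore at most twice that of $f$. This defines $\kappa$.

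At the global state $\Gamma(x)$, a client of rank $j$ holds $(\gamma_j(x_l))_l$, where all factors $\psi$ vanish. Its gradient in layer $l$ is thus

$$
\nabla f(\gamma_j(x_l))+cX_l(x)\nabla\psi(\gamma_j(x_l)).
$$

For $j\in\{m,r\}$, this uses $\xi(\gamma_j(x_l))=x_l$. For the other ranks, it holds because $\nabla\psi=0$ there. Layer $l$ of $F(\Gamma(x))$ is consequently

$$
F_f(\gamma(x_l))+cX_l(x)F_\psi(\gamma(x_l))=cX_l(x)\gamma'(x_l).
$$

This proves the first claim.

**Step 4: Attraction.** Use the product coordinates $(x,z)$. The coupling term contributes $O(c\|z\|)$ to $\dot z$, since its contribution is smooth, proportional to $c$, and zero at $z=0$. For small $c$, $\|x\|\le2$, and small $z$, we obtain

$$
\dot x=cX(x)+O(\|z\|),\qquad \dot z=O(\|z\|),\qquad
\langle z,\dot z\rangle\le-\lambda_0\|z\|^2. \tag{11}
$$

Choose $R_0\in(1,2)$ such that $\langle X(x),x\rangle<0$ for $1\le\|x\|\le R_0$. If $z_0$ is small, then $\|x\|$ decreases at a uniform rate on this shell whenever $\|z\|\le z_0$. The neighborhood

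$$
\mathcal O=\{\|x\|\le R_0,\ \|z\|\le z_0\}
$$

is therefore forward invariant. Its trajectories reach $\|x\|\le1$ in bounded time and stay there, while $z$ decays exponentially. ∎

### B.2 Proof of Corollary 1

Apply Lemma 1 to the factors over $\mathcal O$, and work on the event $S\le\eta$. A step from $\mathcal O$ has length $O(\eta)$ and produces layers of rank at most $r$. For small $\eta$, it therefore ends in the coordinate chart.

Let $(x_t,z_t)$ be the coordinates of $W^{(t)}$, and put $u_t=x_{t+1}-x_t-cE\eta_tX(x_t)$. Until the first exit from $\mathcal O$, Taylor expansion and (11) give

$$
\|z_{t+1}\|\le(1-\lambda_0E\eta_t/2)\|z_t\|+Cb_t,\qquad
\|u_t\|\le C(\eta_t\|z_t\|+b_t).
$$

Summing the first inequality bounds both $\sup_t\|z_t\|$ and $\sum_t\eta_t\|z_t\|$ by $C(\rho+\eta)$. The second then gives $\sum_t\|u_t\|\le C(\rho+\eta)$.

Whenever $1\le\|x_t\|\le R_0$, inward pointing gives $\|x_{t+1}\|\le\|x_t\|+C\eta_t^2+\|u_t\|$. Hence $\|x_t\|\le1+C(\rho+\eta)$. For small $\rho$ and $\eta$, no exit occurs. Since $\sum_t\eta_t=\infty$ and $\sum_tb_t<\infty$, the recursion also gives $z_t\to0$.

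For the last claim, take $X(x)=(\frac14-\|x\|^2)x+(-x_2,x_1)$ and start near the circle $\|x\|=\frac12$. Near this circle, the distance to it contracts by a factor $1-c'\eta_t$ in each round, for some $c'>0$, up to errors with a small sum. It therefore stays small and tends to zero.

The polar angle increases by $cE\eta_t$, up to summable errors. It tends to infinity with increments tending to zero. The set of limit points is thus the whole circle, and $\Gamma$ embeds it in $\mathcal M^2$. ∎

### B.3 Proof of Corollary 2

For (8), replace $[W]_j$ by $W$, so that $D$ is the identity. The operator $\bar D$ is nonzero. It is not surjective, because its range is orthogonal to $\nu_m$, whereas $W\in\mathcal T_W$ and $\langle\nu_m,W\rangle=r-m$. Hence $\bar D$ is not scalar, and some $\delta$ is independent of $\bar D\delta$. This replaces Lemma 2.

Now every $Z_j$ equals $W_*$, but each rank has its own loss. In Lemma 3 and Appendix B.1, assign the functions constructed near $Z_j$ to the clients of rank $j$. Extend each base loss separately, by Lemma 4 with a single point. Every identity in Steps 1–4 is then unchanged. ∎

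### B.4 Proof of Theorem 2

Write $q=1-p$. We choose a small absolute constant $\vartheta$, then $\mu$, then a tolerance $\sigma$, then $\varepsilon$, and finally $\bar\eta$. Taking $\mu$ small ensures the bound on the condition number.

The matrix $Q$ in (1) is square and orthogonal, so $W^{(t+1)}=V$ almost surely.

**Step 1: The iterates are positive definite and bounded.** With $\beta_l=\beta(W_l)$, the gradient of (6) in layer $l$ is

$$
W_l-I+\mu_l(\operatorname{tr}W_l-2)I+\varepsilon
\begin{pmatrix}\operatorname{Re}\zeta_l&\operatorname{Im}\zeta_l\\ \operatorname{Im}\zeta_l&-\operatorname{Re}\zeta_l\end{pmatrix},
\qquad \zeta_l=\mathrm i(\beta_{l-1}-\beta_{l+1}). \tag{12}
$$

The first round gives

$$
W_l^{(1)}=\eta_0(1+2\mu_l)(A_l^{(0)})^\top(pP_1+qI)A_l^{(0)},
$$

which is symmetric positive definite with trace at most $6$.

Suppose all layers are symmetric positive definite with trace at most $7$. Fix a layer and work in its eigenbasis, so that $W=\operatorname{diag}(x,y)$ with $x\ge y>0$. Let $G$ and $G'$ be the gradients of the rank-two and rank-one clients. Both are symmetric, and the SVD factors satisfy $A=B^\top$. Hence

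$$
V=qRWR^\top+pR'WR'^\top,\qquad R=I-\eta_tG,\quad R'=I-\eta_tG'P_1.
$$

Thus $V$ is symmetric positive definite for small $\bar\eta$. By (12),

$$
\begin{aligned}
u&:=-qG_{11}-pG'_{11}=1+2\mu_l-(1+\mu_l)x-q\mu_ly+O(\varepsilon),\\
v&:=-G_{22}=1+2\mu_l-\mu_lx-(1+\mu_l)y+O(\varepsilon).
\end{aligned}
$$

We have three estimates:

$$
\begin{aligned}
\operatorname{tr}V&=\operatorname{tr}W+2\eta_t(xu+qyv)+O(\eta_t^2),\\
\log\lambda_{\max}(V)&\ge\log x+2\eta_tu-C\eta_t^2,\\
\log\det V&\ge\log\det W+2\eta_t(u+qv)-C\eta_t^2.
\end{aligned} \tag{13}
$$

The second follows from $V_{11}\ge x(qR_{11}^2+pR_{11}'^2)\ge x(1+2\eta_tu)$. The third follows from concavity of $\log\det$. The constants are absolute, even when the eigenvalues are very small or equal.

If $x+y\ge6$, then $x\ge3$, and

$$
xu+qyv\le x(2-x)+qy(2-y)+O(\varepsilon)\le-2+O(\varepsilon).
$$

In this case the trace decreases. Otherwise it increases by at most $C\bar\eta\le1$. By induction, all traces remain at most $7$.

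**Step 2: The eigenvalues approach fixed values.** Without their $O(\varepsilon)$ terms, $u$ and $v$ vanish at

$$
y_l^*=\frac{1+2\mu_l}{1+2\mu_l+p\mu_l^2},\qquad x_l^*=(1+p\mu_l)y_l^*>y_l^*.
$$

Consider

$$
\mathcal V=x+y-x_l^*\log x-y_l^*\log y
=\operatorname{tr}W-y_l^*\log\det W-(x_l^*-y_l^*)\log x.
$$

Put $\hat x=x-x_l^*$ and $\hat y=y-y_l^*$. By (13),

$$
\begin{aligned}
\mathcal V^+-\mathcal V&\le2\eta_t(\hat xu+q\hat yv)+C\eta_t^2\\
&\le-2\eta_t\big[\hat x^2+q\hat y^2+\mu_l\big(p\hat x^2+q(\hat x+\hat y)^2\big)\big]+C\eta_t(\varepsilon+\eta_t).
\end{aligned}
$$

The function $\mathcal V$ has compact sublevel sets in the open quadrant, and its unique minimizer is $(x_l^*,y_l^*)$. Choose $\lambda>0$ such that $\{\mathcal V\le\min\mathcal V+2\lambda\}$ lies within distance $\sigma$ of this point.

For small $\varepsilon$ and $\bar\eta$, $\mathcal V$ decreases by at least a fixed multiple of $\eta_t$ whenever it exceeds $\min\mathcal V+\lambda$. It never increases by more than $\lambda$ in one round. Since $\sum_t\eta_t=\infty$, every $(x_l,y_l)$ eventually stays within $\sigma$ of $(x_l^*,y_l^*)$.

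Take $\sigma<\frac14\min_l(x_l^*-y_l^*)$, so that the gaps are then bounded below. From now on, we consider only these late rounds.

**Step 3: The equation for the angles.** We have $\beta(W_l)=\frac12(x_l-y_l)e^{\mathrm i\theta_l}$ and $\beta([W_l]_1)=\frac12x_le^{\mathrm i\theta_l}$. In the positively oriented eigenbasis, the off-diagonal entry of (12) is $\varepsilon\operatorname{Im}(e^{-\mathrm i\theta_l}\zeta_l)$. Moreover,

$$
V_{12}=-\eta_t\big[q(x_l+y_l)G_{12}+px_lG'_{12}\big]+O(\eta_t^2),
$$

and $\theta_l$ changes by $2V_{12}/(x_l-y_l)+O(\eta_t^2)$. Constants in this step may depend on $p$ and $\mu$. Define

$$
\chi_l=\cos(\theta_{l+1}-\theta_l),\qquad c_{lj}=q(x_l+y_l)(x_j-y_j)+px_lx_j.
$$

Substitution gives

$$
\theta_l^+=\theta_l+\eta_t\varepsilon\,\frac{c_{l,l+1}\chi_l-c_{l,l-1}\chi_{l-1}}{x_l-y_l}+O(\eta_t^2).
$$

With $\rho_l=y_l/x_l$, we have $c_{lj}=x_lx_j[1+q(\rho_l-\rho_j-\rho_l\rho_j)]$. Expanding the products yields

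$$
c_{12}c_{23}c_{31}-c_{21}c_{32}c_{13}
=-2pq^2(x_1x_2x_3)^2(\rho_1-\rho_2)(\rho_2-\rho_3)(\rho_3-\rho_1). \tag{14}
$$

Let $M$ be the $3\times3$ matrix defined by

$$
(M\chi)_l=\mu\,\frac{c^*_{l,l+1}\chi_l-c^*_{l,l-1}\chi_{l-1}}{x_l^*-y_l^*},
$$

where stars denote evaluation at $(x^*,y^*)$. Its determinant is a positive multiple of (14). The ratios $\rho_l^*=1/(1+pl\mu)$ are distinct, so $M$ is invertible.

With $h_t=\eta_t\varepsilon/\mu$, the recursion becomes

$$
\theta^{(t+1)}=\theta^{(t)}+h_t\big(M\chi(\theta^{(t)})+\epsilon_t\big),\qquad
\epsilon_t=O(\sigma+\bar\eta/\varepsilon). \tag{15}
$$

Our order of choices allows us to ensure $h_t\le\vartheta$, $\|\epsilon_t\|\le\vartheta$, and $\|M^{-1}\epsilon_t\|\le1/8$.

**Step 4: The angles drift.** Let $g(\theta)=\sum_l\sin(\theta_{l+1}-\theta_l)$. As $\mu\to0$, we have $c^*_{lj}\to p$ and $(x_l^*-y_l^*)/\mu\to pl$. Hence, uniformly in $\theta$,

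$$
(M\chi)_l\to(\chi_l-\chi_{l-1})/l=-\partial_lg/l.
$$

Choose $\mu$ so that the error in this limit is at most $\vartheta$. Then (15) gives

$$
g(\theta^{(t+1)})\le g(\theta^{(t)})-h_t\Big(\tfrac13\|\nabla g(\theta^{(t)})\|^2-C_0\vartheta\Big), \tag{16}
$$

with an absolute constant $C_0$.

At a critical point of $g$, the three differences $\theta_{l+1}-\theta_l$ have equal cosines and sum to zero. Modulo $2\pi$, they are therefore all $0$, all $2\pi/3$, or all $-2\pi/3$. The corresponding values of $(g,\chi_1)$ are $(0,1)$ and $(\pm3\sqrt3/2,-1/2)$.

In particular, $\pm1$ are regular values of $g$. For small $\vartheta$, (16) shows that $g$ decreases near these levels. It changes by only $O(\vartheta)$ per round, so it cannot cross them upward. The iterates thus eventually remain in one of the bands $\{g\le-1\}$, $\{|g|\le1\}$, or $\{g\ge1\}$.

At the critical points in that band, $\chi_1$ takes a single value $\bar\chi\in\{1,-1/2\}$. Compactness modulo $2\pi$ gives an absolute constant $C_1$ such that, throughout the band,

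$$
|\chi_1-\bar\chi|\le\tfrac18+C_1\|\nabla g\|^2.
$$

Summing (16) shows that the $h_t$-weighted average of $\|\nabla g\|^2$ has upper limit at most $3C_0\vartheta$. Require $3C_0C_1\vartheta\le1/8$. The weighted average of $|\chi_1-\bar\chi|$ then has upper limit at most $1/4$.

Multiply (15) by $M^{-1}$ and sum its first coordinate. This gives

$$
\liminf_{T\to\infty}\frac{|(M^{-1}\theta^{(T)})_1|}{\sum_{t<T}h_t}\ge\frac12-\frac14-\frac18>0,
$$

which is the claimed drift.

Finally, if $W^{(t)}$ converged, the positive gaps would force the angles to converge modulo $2\pi$. Their lifts with smallest increments would then converge too, contradicting the drift. ∎

### B.5 Proof of Theorem 3

It suffices to treat, for each integer $K$, the event that the singular values remain in $[1/K,K]$. Balanced factors with such products form a compact set of full-rank pairs. By Lemma 1, $\sum_tb_t<\infty$ almost surely on this event. In particular, $W^{(t+1)}-W^{(t)}\to0$.

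Fix a late round and a layer, and write $\Delta=(\Delta_B,\Delta_A)=(B^+-B,A^+-A)$. We use [18, Lemma 5.14]: if two rank-$r$ matrices satisfy $\|W^+-W\|_2\le\sigma_r(W)/2$, then their optimally aligned balanced factors satisfy

$$
\|\Delta\|^2\le\frac{2}{\sqrt2-1}\,\frac{\|W^+-W\|^2}{\sigma_r(W)}.
$$

Thus $\|\Delta\|=O(\eta_t+b_t)$ and $\|\Delta\|^2=O(b_t)$.

Put $Y=B^\top\Delta_B-\Delta_AA^\top$. By the definition of the polar factor, $(B^+)^\top B+A^+A^\top$ is symmetric. This gives $Y=Y^\top$. Since both factor pairs are balanced,

$$
Y+Y^\top=\Delta_A\Delta_A^\top-\Delta_B^\top\Delta_B.
$$

Hence $Y=O(b_t)$.

Apply the decomposition (3) to $\Delta$. By (4), $\omega=O(b_t)$. The product velocity is

$$
\delta=W^+-W-\Delta_B\Delta_A=\eta_tEF_t+O(b_t).
$$

Taylor expansion of $\Phi$, together with (5) and (2), now yields

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t
&=\sum_ip_i\big\langle\nabla\mathcal L_i(BP_{r_i}A),\mathcal K_{r_i}\mathcal K^{-1}\delta\big\rangle+O(b_t)\\
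&=-\langle F_t,\mathcal K^{-1}\delta\rangle+O(b_t).
\end{aligned}
$$

This is (9). The function $\Phi$ is bounded on the compact set, and $\mathcal K\preceq2KI$. Therefore $\Phi_t$ converges and $\sum_t\eta_t\|F_t\|^2<\infty$. Since $\sum_t\eta_t=\infty$, we have $\liminf_t\|F_t\|=0$.

The field $F$ is smooth in the factors, so $\|F_{t+1}-F_t\|\le C(\eta_t+b_t)$. Fix $\epsilon>0$. Each sufficiently late passage of $\|F_t\|$ from above $2\epsilon$ to below $\epsilon$ uses steps of total size at least $\epsilon/(2C)$. It therefore contributes at least $\epsilon^3/(2C)$ to the convergent sum $\sum_t\eta_t\|F_t\|^2$. There are only finitely many such passages, and hence $F_t\to0$. ∎
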